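# Offline Reinforcement Learning with $\ell_\alpha$ Robustness at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline robust reinforcement learning (RL) seeks a policy that withstands model mismatch, using only a fixed dataset. For $\ell_\alpha$-norm uncertainty sets, Zhang et al. (2025) gave a model-free algorithm with sample complexity $\tilde O(SC^*H^5/\epsilon^2)$, where $H$ is the horizon and $C^*$ measures coverage. Their guarantee concerns the intended uncertainty set only when the norm ball lies inside the probability simplex. In that setting we reduce the leading term to $\tilde O(SC^*H^3(1+\theta H)/\epsilon^2)$, where $\theta\le1$ bounds the probability mass that the adversary can move. The algorithm reads the data once, and its memory is that of a Q-table up to logarithms. We then remove the restriction on the ball, keeping this memory for $\alpha\in\{1,\infty\}$. Matching lower bounds determine the minimax sample complexity for every fixed $\alpha$ and small $\epsilon$, jointly in $S$, $C^*$, $H$, $\epsilon$ and the radius, up to logarithms.

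## 1 Introduction

An RL agent normally improves by trying actions and observing their outcomes. When such trials are expensive or dangerous, it must learn from logged data instead. Two requirements then arise. The first is **scalability**: the learner should not have to store a transition model. The second is **robustness**: its policy should still work if the deployment environment differs from the one that produced the data.

Zhang et al. (2025) addressed both by subtracting two penalties in Q-learning, one for scarce data and one for model mismatch. For $\ell_\alpha$ balls, they proved that $\tilde O(SC^*H^5/\epsilon^2)$ episodes suffice over a finite horizon. The same number of transitions suffices under discounting, with $H=1/(1-\gamma)$.

Two gaps remain. This rate exceeds the non-robust lower bound by $H^2$. Moreover, the mismatch penalty ignores the nonnegativity of probabilities, so it is exact for all value functions only at radii of order at most $1/S$. We therefore ask:

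*How many offline samples does $\ell_\alpha$ robustness require, and can a model-free algorithm attain that number?*

Our contributions are as follows.

- **A faster model-free rate.** Where the penalty of Zhang et al. is exact, we improve their leading term by a factor between $H$ and $H^2$, in both horizon settings.
- **Exact uncertainty sets at every radius.** For $\alpha\in\{1,\infty\}$ we remove the relaxation and remain model-free. For $1<\alpha<\infty$ we also remove it, but the algorithm then stores transition counts.
- **Matching lower bounds.** The resulting rates are optimal over instances with radii at most a given value. In particular, the optimal horizon factor in the leading term grows from $H^3$ to $H^4$ with the radius.

## 2 Preliminaries

### 2.1 Finite- and infinite-horizon MDPs

The state and action spaces $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$. Rewards are deterministic and lie in $[0,1]$, and the initial distribution is $\rho$. We use one notation for both settings:

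- Finite horizon: $\mathcal X=[H]\times\mathcal S$ and $\gamma=1$.
- Infinite horizon: $\mathcal X=\mathcal S$, $\gamma<1$ and $H=1/(1-\gamma)$.

A policy maps $\mathcal X$ to $\Delta(\mathcal A)$. Each pair $z=(x,a)$ has a nominal row $P_z\in\Delta(\mathcal S)$. Over a finite horizon, a vector $V$ in an expression for $z$ means its restriction to the next step, and values at step $H+1$ are zero. We write $\mathrm{sp}(V)=\max V-\min V$ and use $\wedge$ for entrywise minimum.

### 2.2 Robust MDP

Fix $\alpha\in[1,\infty]$ with Hölder conjugate $\beta$. The uncertainty set $\mathcal P$ is the product of the sets
$$\mathcal P_z=\{p\in\Delta(\mathcal S):\|p-P_z\|_\alpha\le R_z\}.$$
As in Zhang et al. (2025), the radii are known and may vary with $z$. We assume $R_z\le R$, where $R\le2$ without loss of generality.

Let $\sigma_z(V)=\min_{p\in\mathcal P_z}pV$. For a deterministic policy $\pi$, let $\mathcal T^\pi V(x)=r(z)+\gamma\sigma_z(V)$ with $z=(x,\pi(x))$. This operator is monotone, and its iterates converge to the worst-case value $V^\pi$. One kernel attains this value at all states, and a deterministic optimal policy $\pi^*$ exists (Iyengar, 2005). Its value is $V^*$.

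Hölder's inequality gives
$$\sigma_z(V)\ge P_zV-R_z\kappa(V),\qquad \kappa(V)=\min_{w\in\mathbb R}\|V-w\mathbf 1\|_\beta. \tag{1}$$
Call an instance **interior** if $P_z+q\ge0$ whenever $\sum_iq_i=0$ and $\|q\|_\alpha\le R_z$. On interior instances, (1) is an equality (Kumar et al., 2023).

Our bounds involve
$$\theta=\min\{1,RS^{1/\beta}\},\qquad D=\begin{cases}H&\text{(finite horizon)},\\ \min\{H,\,2/\min_zR_z\}&\text{(infinite horizon)}.\end{cases}$$
Any two members of $\mathcal P_z$ are within total variation distance $\theta$.

## 3 Formulation

The dataset consists of $N$ records from the nominal environment.

**Finite horizon.** The records are i.i.d. episodes, and $\mu_z$ is the probability that an episode visits $z$. We set $t_{\rm mix}=1$.

**Infinite horizon.** The records are consecutive transitions under a stationary behavior policy. The state-action chain is uniformly ergodic, with stationary distribution $\mu$ and $\tfrac14$-mixing time $t_{\rm mix}$. We also allow independent transitions with $z\sim\mu$, for which $t_{\rm mix}=1$.

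**Assumption 1.** Let $d^{\pi^*}_{P'}$ be the per-step, or normalized discounted, state occupancy under $\pi^*$ and $P'$. With $0/0=0$,
$$C^*:=\sup_{x,\;P'\in\mathcal P}\frac{\min\{d^{\pi^*}_{P'}(x),1/S\}}{\mu_{x,\pi^*(x)}}<\infty .$$

This is the clipped coefficient of Li et al. (2024) and Shi & Chi (2024). It is at most the unclipped coefficient of Zhang et al. (2025). The goal is a policy $\hat\pi$ with $V^*(\rho)-V^{\hat\pi}(\rho)\le\epsilon$.

Let $\ell=c_0\log(2SAHN/\delta)$ for a large absolute constant $c_0$. The symbols $\lesssim$ and $\tilde O$ hide absolute constants and fixed powers of $\ell$.

## 4 Double Pessimism on Increments

We apply both penalties to increments of the value estimate. The estimate starts at $V_0=0$ and rises by at most one per round. Recent increments are then small and need few samples, while older ones can be estimated from long stretches of data. Chen et al. (2026) used such slow updates and dyadic increments for non-robust MDPs with a generative model.

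Let $L=2^J$ be the least power of two with $L\ge H(2+\log(HN))$. The first $\lceil N/2\rceil$ records form a pilot sample. From the rest, form batches $0,\dots,L-1$ of $m=\lfloor N/(2L)\rfloor$ records each. Define
$$t_j=2^j\big(\lfloor (t+1)/2^j\rfloor-1\big)_+,\qquad g_{t,j}=V_{t_j}-V_{t_{j+1}},\qquad \Delta_j=2^{j+1}.$$
Then $t_0=t$ and $0\le t_j-t_{j+1}\le\Delta_j$. For $t<L$ we also have $t_J=0$, so
$$V_t=\sum_{j<J}g_{t,j},\qquad 0\le g_{t,j}\le\Delta_j .$$

If $t_j=0$, the increment and its estimate are zero. Otherwise it is estimated from the **window** of batches $t_j,\dots,t_j+2^j-1$, which ends by batch $t$. Since $j$ and $t_j$ determine $t_{j+1}$, the increment is known before its window begins. Each level $j$ needs four value snapshots and the statistics of two windows, one finished and one open.

**Definition 1.** Estimates $\hat\sigma_t(z)$ are *admissible with slack* $a_z$ if, for all $t<L$ and all $z$,
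$$0\le\sigma_z(V_t)-\hat\sigma_t(z)\lesssim\sum_{j<J}\sqrt{\frac{\mathrm{Var}_{P_z}(g_{t,j})}{2^jm\mu_z}}+\frac{t_{\rm mix}}{m\mu_z}+a_z. \tag{2}$$

Appendix A.2 constructs three estimators.

- **Estimator I** subtracts the penalty in (1).
- **Estimator II**, for $\alpha\in\{1,\infty\}$, estimates increments of the exact penalty $P_zV-\sigma_z(V)$.
- **Estimator III**, for $1<\alpha<\infty$, applies (1) to capped vectors $V\wedge c$ and maximizes over the cap.

Set $\chi=\theta$ for $\alpha=1$. For $\alpha=\infty$, set $\chi=\max_z\min\{S^2R_z,1/R_z\}$, which is at most $S\theta$.

## 5 Algorithm for Finite- and Infinite-Horizon MDPs

**Algorithm 1.** Incremental double-pessimism value iteration.

1. Set $V_0=0$ and choose any deterministic policy $\hat\pi$.
2. Read the pilot sample. Set $\hat r(z)=r(z)$ if $z$ occurs in it, and $\hat r(z)=0$ otherwise.
3. For $t=0,\dots,L-1$:
   - Read batch $t$ and update the open windows.
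   - Set $Q_t(z)=\hat r(z)+\gamma\hat\sigma_t(z)$.
   - Set $V_{t+1}(x)=\max\{V_t(x),\ \min\{V_t(x)+1,\ \max_aQ_t(x,a)\}\}$.
   - If $V_{t+1}(x)>V_t(x)$, set $\hat\pi(x)\in\arg\max_aQ_t(x,a)$.
4. Output $\hat\pi$.

**Lemma 1.** Suppose $N\ge2L$. With probability at least $1-\delta$, the chosen estimator is admissible with the following slack.

- I: $a_z=0$ on interior instances, and $a_z=\theta H$ on every instance with $\theta<1$.
- II: $a_z=\sqrt{\chi DH/(N\mu_z)}$.
- III: $a_z=H\sqrt{\theta/(N\mu_z)}+H\min\{\alpha S/(N\mu_z),\ \sqrt{\theta S/(N\mu_z)}\}$.

**Theorem 2.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$V^*(\rho)-V^{\hat\pi}(\rho)\le\tilde O\left(\sqrt{\frac{SC^*H^3(1+\theta D)}{N}}+\frac{SC^*H^2(\sqrt H+t_{\rm mix})}{N}+\mathcal E\right),$$
where:

(a) With Estimator I, for every $\alpha$, $\mathcal E=0$ on interior instances and $\mathcal E=\theta H^2$ on all instances.

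(b) With Estimator II, for $\alpha\in\{1,\infty\}$, $\mathcal E=\sqrt{SC^*H^3\chi D/N}$ on all instances.

(c) With Estimator III, for $1<\alpha<\infty$, the bound holds on all instances with $D$ replaced by $H$ and
$$\mathcal E=H^2\min\Big\{\alpha S^2C^*/N,\ \sqrt{\theta S^2C^*/N}\Big\}.$$

The algorithm reads each record once. It stores $\tilde O(|\mathcal X|A)$ scalars in (a) and (b), and $\tilde O(|\mathcal X|SA)$ in (c).

Over a finite horizon the dataset has $HN$ transitions. Part (a) thus replaces the leading term $SC^*H^6/\epsilon^2$ of Zhang et al. (2025, Theorem 2) by $SC^*H^4(1+\theta H)/\epsilon^2$. Under discounting it replaces the $SC^*H^5/\epsilon^2$ of their Theorem 3 by $SC^*H^3(1+\theta D)/\epsilon^2$. Our mixing term also appears in their proof.

Their Garnet experiments use discounted $\ell_\infty$ sets with radii in $[0.1,0.5]$, which are not interior. There $\chi\le10$ and $D\le20$, so part (b) gives the leading term $\tilde O(SC^*H^3/\epsilon^2)$ for the exact set.

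**Remark 1.** Zhang et al. also state their bound for a relaxed set containing signed rows. Their equation (85) uses monotonicity of $\sigma_z$, which fails for such a set. We therefore compare on interior instances, where the two sets coincide.

## 6 Minimax Lower Bounds

Consider all instances with radii at most $R$, independent records and $C^*\le C$. Let $N^*(\epsilon)$ be the least number of records with which some algorithm returns an $\epsilon$-optimal policy with probability at least $0.95$ on each of them.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds in both horizon settings. Let $H\ge4$, $C\ge4$, $A\ge3$ and $4\mid S$.

(i) If $\epsilon\le c$, then $N^*(\epsilon)\ge c\,SCH^3(1+\theta H)/\epsilon^2$.

(ii) If $\alpha>1$ and $\epsilon\le c\min\{1,\alpha-1\}\min\{1,\theta H^2\}/\log^{12}S$, then
$$N^*(\epsilon)\ge\frac{S^2C}{\mathrm{polylog}(SH)}\min\Big\{\frac{(\alpha-1)H^2}{\epsilon},\ \frac{\theta H^4}{\epsilon^2}\Big\}.$$

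Theorems 2 and 3 together give the following.

**Corollary 4.** Fix $\alpha$. Under the conditions of Theorem 3(i) if $\alpha=1$, or of Theorem 3(ii) if $\alpha>1$,
$$N^*(\epsilon)=\tilde\Theta\left(\frac{SCH^3(1+\theta H)}{\epsilon^2}+S^2C\min\Big\{\frac{(\alpha-1)H^2}{\epsilon},\ \frac{\theta H^4}{\epsilon^2}\Big\}\right).$$
For $\alpha\in\{1,\infty\}$, a one-pass model-free algorithm attains this rate.

If instead $\epsilon\le c$ exceeds $\theta H^2$ by a large enough polylogarithmic factor, Estimator I attains the optimal rate $SCH^3/\epsilon^2$.

**Remark 2.** The construction has three further properties.

- Part (i) holds on interior instances when $\alpha=\infty$ or $\theta\le1/H$. In the latter case, take zero radii.
- If $\theta\le1/H$, both parts hold with all radii equal.
- If $R\le1/S$ or $\alpha=\infty$, both parts hold for the unclipped coefficient, provided $C\ge12$.

## 7 Related Work

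### 7.1 Comparison with prior arts

| Reference | Uncertainty set | Memory | Leading sample complexity |
|---|---|---|---|
| Theorem 2(a) | interior $\ell_\alpha$ | $SA$ | $SC^*H^3(1+\theta D)/\epsilon^2$ |
| Theorem 2(b) | exact $\ell_1$ | $SA$ | $SC^*H^3(1+\theta D)/\epsilon^2$ |
| Theorem 2(b) | exact $\ell_\infty$ | $SA$ | $SC^*H^3(1+(\theta+\chi)D)/\epsilon^2$ |
| Zhang et al. (2025) | interior $\ell_\alpha$ | $SA$ | $SC^*H^5/\epsilon^2$ |
| Blanchet et al. (2023) | $\ell_1$ | $S^2A$ | $S^2C^*H^4/\epsilon^2$ |
| Wang et al. (2024) | $\ell_1$ | $S^2A$ | $SC^*H^4/\epsilon^2$ |
| Jiao & Li (2026) | $\ell_1$, full coverage | $SA$ | $H^3D/(\mu_{\min}\epsilon^2)$ |

Table 1: Infinite-horizon results up to logarithms, each with its own coverage coefficient. The last three use a common radius, and $\mu_{\min}=\min_z\mu_z$.

For a common $\ell_1$ radius, $\theta D\le2$, so our rate is $SC^*H^3/\epsilon^2$. Since $SC^*\le1/\mu_{\min}$, this saves a factor $D$ over the bound of Jiao & Li, whose guarantee concerns the Q-function.

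With a generative model and a common $\ell_1$ radius, model-based methods achieve $SAH^2D/\epsilon^2$ (Shi et al., 2023). We do not claim optimality on the subclass with a large common radius. Our $H^4$ lower bound uses unequal radii.

Clavier et al. (2024a,b) study exact $\ell_\alpha$ balls with a generative model. The first paper states a bound $\tilde O(SAH^4/\epsilon^2)$ for all $\alpha$. The indistinguishable rows in Appendix B.3 are incompatible with that statement for $\alpha>1$, so we do not use it as a benchmark there.

### 7.2 Other related works

**Variance reduction.** Shi et al. (2022) and Yan et al. (2023) obtain optimal leading terms for model-free non-robust offline RL. Monotone value iteration is from Sidford et al. (2018), and truncated updates are from Jin et al. (2024). Chen et al. (2026) is the closest work in technique. They bound the variance of dyadic increments through Bellman inequalities for optimistic iterates. Our iterates are pessimistic and the worst-case kernel changes between rounds, so we prove an approximate inequality along $\pi^*$.

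**Penalties and lower bounds.** The duality behind Estimator III appears in Clavier et al. (2024a). The worst-case rows for $\ell_1$ and $\ell_\infty$ are classical (Iyengar, 2005; Givan et al., 2000), and Jiao & Li (2026) learn the $\ell_1$ threshold from a trajectory. Estimator II combines multilevel Monte Carlo (Giles, 2008) with the device of following one symbol at a time (Acharya et al., 2019). Theorem 3(ii) uses moment matching (Lepski et al., 1999; Wu & Yang, 2016).

## 8 Conclusion

Applying double pessimism to increments improves the model-free rate for offline $\ell_\alpha$-robust RL by up to $H^2$. It also extends to exact uncertainty sets, where it attains the minimax rate. The algorithm is model-free on interior instances and for $\alpha\in\{1,\infty\}$. For the remaining exact balls, our rate-optimal algorithm stores transition counts.

## A Analysis of the Upper Bound

### A.1 Notation and concentration

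Summing Assumption 1 over the states of one step gives $SC^*\ge1$. Theorem 2 is therefore trivial if $N<2L$, and we assume $N\ge2L$.

Given the past, the successors of $z$ in a window form an initial segment of an i.i.d. sequence with law $P_z$. We prove each concentration statement for a fixed segment length $n$. We then take a union bound over lengths, pairs, windows and caps. There are polynomially many events in $S,A,H,N$, so all of them hold with probability at least $1-\delta$. We work on this event.

**Visit counts.** Let $\tau_0=t_{\rm mix}\lceil\log_2(2N)\rceil$. Suppose a window or the pilot has $w$ records, with $w\mu_z\ge64\ell\tau_0$. Then it contains at least $w\mu_z/8$ visits to $z$.

To see this, discard $\tau_0$ records and split the rest into $\tau_0$ progressions of spacing $\tau_0$. Each has at least $w/(2\tau_0)$ terms. Given the earlier terms, each term visits $z$ with probability at least $\mu_z-1/(2N)\ge\mu_z/2$. Apply Chernoff's bound to each progression.

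Consequently, for the count $n$ in a level-$j$ window and any $v\ge0$,
$$\min\Big\{\Delta_j,\ \sqrt{\frac vn}+\frac{\Delta_j}n\Big\}\lesssim\sqrt{\frac v{2^jm\mu_z}}+\frac{t_{\rm mix}}{m\mu_z}. \tag{3}$$
When $2^jm\mu_z<64\ell\tau_0$, this follows from the first entry of the minimum. The same argument gives $0\le r(z)-\hat r(z)\lesssim t_{\rm mix}/(m\mu_z)$.

**Lower confidence bounds.** For $f\in[0,\Delta_j]^S$, let $\bar f$ and $\hat v$ be its sample mean and unbiased sample variance in the window. Set
$$\mathrm{LCB}(f)=\big(\bar f-\sqrt{2\hat v\ell/n}-5\Delta_j\ell/n\big)_+,$$
with $\mathrm{LCB}(f)=0$ if $n\le1$. By Maurer & Pontil (2009, Theorems 4 and 10), with probability at least $1-5e^{-\ell}$,
$$|\bar f-P_zf|\le\sqrt{\frac{2\hat v\ell}n}+\frac{7\Delta_j\ell}{3(n-1)},\qquad \sqrt{\hat v}\le\sqrt{\mathrm{Var}_{P_z}(f)}+\Delta_j\sqrt{\frac{2\ell}{n-1}}.$$
Hence
$$0\le P_zf-\mathrm{LCB}(f)\lesssim\min\Big\{\Delta_j,\ \sqrt{\mathrm{Var}_{P_z}(f)/n}+\Delta_j/n\Big\}. \tag{4}$$

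### A.2 Lemmas for Theorem 2

**Lemma 5.** If $\hat\sigma_t(z)\le\sigma_z(V_t)$ for all $t$ and $z$, then $0\le V_t\le V^{\hat\pi}\le V^*$ and $\mathrm{sp}(V_t)\le D$ for all $t\le L$.

*Proof.* Let $\pi$ be the stored policy once $V_t$ is formed. If $V(x)$ last rose in round $t'<t$, then
$$V_t(x)\le Q_{t'}(x,\pi(x))\le\mathcal T^\pi V_{t'}(x)\le\mathcal T^\pi V_t(x).$$
If it never rose, then $V_t(x)=0$. Thus $V_t\le\mathcal T^\pi V_t$. Iterating this at $t=L$ gives $V_L\le V^{\hat\pi}$.

In the discounted case, let $b=\min_zR_z/2$. Every $\mathcal P_z$ contains the mixture of $P_z$ with weight $b$ on a minimizer of $V_t$. So $\max V_t\le1+(1-b)\max V_t+b\min V_t$, which gives $b\,\mathrm{sp}(V_t)\le1$. ∎

We now define the estimators and prove Lemma 1, often dropping the subscript $z$. In each case the left inequality of (2) needs only concentration. Lemma 5 is therefore available for the right inequality.

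#### Estimator I

Set $\hat\sigma_t=\sum_j\mathrm{LCB}(g_{t,j})-R_z\kappa(V_t)$. Admissibility follows from (1), (3) and (4). The gap in (1) is zero on interior instances. In general it is at most $R_z\kappa(V_t)\le RS^{1/\beta}H/2$. Each window needs three scalars per pair.

#### Estimator II

Define a measure $u$ and a known nonincreasing set function $w$ by
$$\alpha=1:\quad u=P,\quad w(E)=\tfrac12R_z\mathbf 1\{E\ne\mathcal S\};$$
$$\alpha=\infty:\quad u=P\wedge R_z,\quad w(E)=R_z|\mathcal S\setminus E|.$$
For $V\ge0$, the exact penalty is
$$K(V):=PV-\sigma(V)=\int_0^\infty\min\{u(V>x),\,w(V>x)\}\,dx. \tag{5}$$

Indeed, every feasible $p$ satisfies $P(E)-p(E)\le\min\{u(E),w(E)\}$. Sort the states by decreasing value and define $p$ by equality on all initial segments. For $\alpha=\infty$, this gives $P_i-p_i\in[-R_z,u_i]$. For $\alpha=1$, it removes available mass of total at most $R_z/2$ and places it on the last state. In both cases $p$ is feasible, which proves (5).

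**Lemma 6.** Let $\alpha=\infty$ and $\|f\|_\infty\le1$. From $n$ successors and $\tilde O(1)$ scalars of working memory, one can estimate $uf$ within $\tilde O(\sqrt{\chi/n}+1/n)$ with probability at least $1-e^{-\ell}$.

*Proof.* If $R_z\le1/S$, draw a state $I$ uniformly and let $\phi(y)=S\min\{y,R_z\}$. Otherwise let $I$ be a fresh successor and $\phi(y)=\min\{1,R_z/y\}$, with $\phi(0)=1$.

In both cases $\mathbb E[f_I\phi(P_I)]=uf$ and $\phi^2\le2\chi$. Also, $\phi$ is $2\sqrt\chi$-Lipschitz as a function of $\sqrt y$. Let $\hat P_b$ be the frequency of $I$ in the next $b$ successors. Since $\mathbb E(\sqrt{\hat P_b}-\sqrt{P_I})^2\le1/b$,
$$\mathbb E\big(\phi(\hat P_b)-\phi(P_I)\big)^2\le4\chi/b .$$

Let $Y_1=f_I\phi(\hat P_1)$ and $Y_b=f_I(\phi(\hat P_b)-\phi(\hat P_{b/2}))$ for $b=2,4,\dots,b_0$. Then $\mathbb EY_b^2\le24\chi/b$. Average $b_0/b$ independent copies of each $Y_b$ and add the averages.

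The sum has bias at most $2\sqrt{\chi/b_0}$ and variance at most $24\chi\log_2(2b_0)/b_0$. It uses at most $2b_0\log_2(2b_0)$ successors and a constant number of scalars. Take the median of $O(\ell)$ repetitions, with $b_0$ the largest power of two that fits. If none fits, then $n=\tilde O(1)$ and the estimate $0$ suffices. ∎

**Lemma 7.** Let $\alpha\in\{1,\infty\}$ and $0\le W\le W'$. From $n$ successors and $\tilde O(1)$ scalars of working memory, one can estimate $K(W')-K(W)$ with failure probability $\tilde O(e^{-\ell})$. The error is at most a known quantity of order
$$\mathrm{sp}(W'-W)\cdot\tilde O\big(\sqrt{\chi/n}+1/n\big).$$

*Proof.* Since $K$ ignores constant shifts, assume $W\le W'\le W+\Delta$ with $\Delta=\mathrm{sp}(W'-W)$. Split the successors equally among $2\lceil\log_2S\rceil+1$ queries. If there are too few, return $0$, which has error at most $\Delta$.

*Step 1: thresholds.* The function $h_V(x)=u(V>x)-w(V>x)$ is nonincreasing. It is nonnegative below $\min V$ and nonpositive from $\max V$ on. Call $\eta$ *accurate* for $V$ if $h_V\le\xi$ on $[\eta,\infty)$ and $h_V\ge-\xi$ on $(-\infty,\eta)$. Here $\xi=\tilde O(\sqrt{\chi/n}+1/n)$ is chosen large enough.

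Comparing an estimate of $u(V>x)$ with $w(V>x)$ certifies either $h_V(x)\le\xi$ or $h_V(x)\ge-\xi$. For $\alpha=\infty$, use Lemma 6. For $\alpha=1$, use $w\le\theta$ and the following consequence of Chernoff's bound for an empirical frequency:
$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\ell/n}\big)\le2e^{-\ell}. \tag{6}$$
Bisection over the sorted values of $V$ thus finds an accurate threshold. Find $\eta$ for $W$ and $\eta'$ for $W'$.

We have $h_W(x)\le h_{W'}(x)\le h_W(x-\Delta)$. Hence $h_{W'}\ge-\xi$ below $\eta$, and $h_{W'}\le\xi$ from $\eta+\Delta$ on. We may therefore project $\eta'$ onto $[\eta,\eta+\Delta]$ and keep it accurate.

*Step 2: the threshold errors nearly cancel.* Let $K(V,\eta)=u(V-\eta)_++\int_0^\eta w(V>x)\,dx$. By (5),
$$K(V,\eta)-K(V)=\int_0^\infty\big(h_V(\eta+y)\big)_+dy+\int_{-\infty}^0\big(-h_V(\eta+y)\big)_+dy .$$
For an accurate threshold, truncating both integrands at $\xi$ changes nothing. Moreover,
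$$h_W(\eta+y+\Delta)\le h_{W'}(\eta'+y)\le h_W(\eta+y-\Delta).$$
A shift by $\Delta$ changes each truncated integral by at most $\Delta\xi$. So $K(W',\eta')-K(W,\eta)$ is within $2\Delta\xi$ of $K(W')-K(W)$.

*Step 3: the last query.* The only unknown part of $K(W',\eta')-K(W,\eta)$ is $uf$, where
$$f=(W'-\eta')_+-(W-\eta)_+,\qquad\|f\|_\infty\le\Delta .$$
For $\alpha=\infty$, apply Lemma 6. For $\alpha=1$, accuracy gives $P(f\ne0)\le2\theta+2\xi$. By Bernstein's inequality, the sample mean then has error $\tilde O(\Delta\xi)$. ∎

The visit count of a window is not known in advance. We therefore run Lemma 7 on consecutive blocks of $1,2,4,\dots$ successors, with $(W,W')=(V_{t_{j+1}},V_{t_j})$. The last completed block has size at least $n/4$. Let $\bar K_j$ be its estimate plus its error bound, or $\infty$ if $n=0$. Set
$$\hat\sigma_t=\sum_j\big(\mathrm{LCB}(g_{t,j})-\bar K_j\big)_+ .$$

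The $j$th term is a lower bound on $\sigma(V_{t_j})-\sigma(V_{t_{j+1}})\in[0,\Delta_j]$. Up to logarithms, its error is at most the left side of (3) with $v=\mathrm{Var}_P(g_{t,j})+\chi\,\mathrm{sp}(g_{t,j})^2$. Lemma 5 gives $\mathrm{sp}(g_{t,j})^2\le2D\Delta_j$, which yields the stated slack. The sorted snapshots are shared by all pairs, so the total memory is $\tilde O(|\mathcal X|A)$.

#### Estimator III

Let $\hat P$ be the empirical row from the $n$ pilot visits, and let $U_i=(\sqrt{\hat P_i}+\sqrt{\ell/n})^2$. If there are no visits, use $n=1$ and $\hat P=0$. By (6), $\sqrt{P_i}\le\sqrt{U_i}\le\sqrt{P_i}+2\sqrt{\ell/n}$. Hence
$$0\le U_i-P_i\le4\sqrt{P_i\ell/n}+4\ell/n,\qquad (U_i-P_i)^2/U_i\le16\ell/n. \tag{7}$$

The family $\mathcal C$ consists of the caps $\eta+(H\wedge\lambda U^{\alpha-1})$ with $\eta\in[0,H]$ and $\lambda\ge0$. Both summands are rounded up entrywise to multiples of $H/(SN)$. The second summand is monotone in $\lambda$, so $|\mathcal C|\le(SN+1)(S^2N+1)$. Write $\Gamma(v)=Pv-R_z\kappa(v)$.

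**Lemma 8.** Let $y=S\ell/n$. For each $V\in[0,H]^S$, some $c\in\mathcal C$ satisfies $P(V>c)\le\theta$ and
$$\sigma(V)-\Gamma(V\wedge c)\le16H\min\{1,\ \alpha y,\ \sqrt{\theta y}\}+6H/N .$$

*Proof.* A cap with error at most $\theta H$ always exists: take $c=H$ if $\theta<1$, and $c=0$ if $\theta=1$. If $R_z=0$, the cap $c=H$ has no error. So assume $R_z>0$.

Let $p$ attain $\sigma(V)$ and put $q=P-p$. The KKT conditions give $\eta$ and $\lambda\ge0$ with $\lambda(\|q\|_\alpha-R_z)=0$ and
$$v_i:=\eta+\lambda\,\mathrm{sgn}(q_i)|q_i|^{\alpha-1}\le V_i,\qquad\text{with equality if }p_i>0 .$$
Some $q_i$ is nonnegative, and some $i$ with $p_i>0$ has $q_i\le0$. Therefore $\eta\in[0,H]$.

Let $Z=\{i:p_i=0\}$, so $P(Z)\le\theta$. Put $v'=V\wedge(\eta+\lambda U^{\alpha-1})$. Off $Z$ we have $v'=v=V$. On $Z$ we have $v_i=\eta+\lambda P_i^{\alpha-1}$, so
$$0\le v'_i-v_i\le(v'_i-\eta)\big(1-(P_i/U_i)^{\alpha-1}\big)\le H\min\{1,\ \alpha(U_i-P_i)/U_i\}.$$

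If $\lambda=0$, then $\Gamma(v')=\eta=\sigma(V)$. Otherwise Young's inequality gives, for every $f$,
$$\Gamma(f)\ge\Phi(f):=Pf-\frac{\lambda R_z^\alpha}\alpha-\frac\lambda\beta\sum_i\Big|\frac{f_i-\eta}\lambda\Big|^\beta .$$
Here $\Phi(v)=Pv-\lambda R_z^\alpha=Pv-qv=\sigma(V)$. Between $v_i$ and $v'_i$, the $i$th partial derivative of $\Phi$ is at least $P_i-U_i$. By (7) and Cauchy–Schwarz,
$$\sigma(V)-\Gamma(v')\le\sum_{i\in Z}(v'_i-v_i)(U_i-P_i)\le H\min\{16\alpha y,\ 4\sqrt{\theta y}+4y\}.$$

Rounding up preserves $\{V>c\}\subseteq Z$. It costs at most $6H/N$, because $\Gamma$ is $3S$-Lipschitz in the supremum norm. Take the better of this cap and the one with error $\theta H$. The claim follows from $\min\{\theta,4\sqrt{\theta y}+4y\}\le8\sqrt{\theta y}$. ∎

Store a histogram for each pair and retained window, and set
$$\hat\sigma_t=\max_{c\in\mathcal C}\Big\{\sum_j\mathrm{LCB}\big(V_{t_j}\wedge c-V_{t_{j+1}}\wedge c\big)-R_z\kappa(V_t\wedge c)\Big\}.$$
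By (1) and (4), each candidate is at most $\sigma(V_t\wedge c)\le\sigma(V_t)$.

For the upper inequality, use the cap that Lemma 8 gives for $V_t$. The capped increment agrees with $g_{t,j}$ outside a set of mass $\theta$. Its variance is thus at most $2\mathrm{Var}_P(g_{t,j})+2\theta\Delta_j^2$. Now (3), (4) and the pilot count bound give the stated slack. If the count bound does not apply, the error in Lemma 8 is $O(H)\lesssim t_{\rm mix}/(m\mu_z)$. This completes the proof of Lemma 1. ∎

### A.3 Proof of Theorem 2

Fix the data. Write $\mathcal T=\mathcal T^{\pi^*}$, and let the subscript $x$ stand for $(x,\pi^*(x))$. Put
$$B_t(x)=\mathcal TV_t(x)-Q_t(x,\pi^*(x)),\qquad\bar B_x=\max_tB_t(x),\qquad v_{t,j}(x)=\mathrm{Var}_{P_x}(g_{t,j}).$$
By Lemma 1 and the reward bound, $B_t(x)$ obeys both bounds in (2). Since $v_{t,j}\le\Delta_j^2$ and $\Delta_j\le L\lesssim H$,
$$\bar B_x\lesssim\sqrt{H/(m\mu_x)}+t_{\rm mix}/(m\mu_x)+a_x. \tag{8}$$

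**Step 1: an approximate Bellman inequality.** Call $(t,x)$ *limited* if $\max_aQ_t(x,a)>V_t(x)+1$. We claim that
$$\mathcal TV_t\le V_{t+1}+\bar B\le V_t+1+\bar B. \tag{9}$$
If $(t,x)$ is not limited, then $V_{t+1}(x)\ge\mathcal TV_t(x)-B_t(x)$. If it is limited and $t=0$, then $V_1(x)=1\ge\mathcal TV_0(x)$. If it is limited and $t\ge1$, induction gives
$$\mathcal TV_t(x)\le\mathcal TV_{t-1}(x)+1\le V_t(x)+\bar B_x+1=V_{t+1}(x)+\bar B_x .$$

**Step 2: an auxiliary trajectory.** Let $p_{t,x}$ attain $\sigma_x(V_t)$. Add an absorbing state $\dagger$ of value zero, identified with step $H+1$ over a finite horizon. Draw $X_L\sim\rho$. For $t=L-1,\dots,0$, given $X_{t+1}=x\ne\dagger$:

- If $(t,x)$ is limited, *wait*: set $X_t=x$.
- Otherwise, *move*: draw $X_t$ from $p_{t,x}$ with probability $\gamma$, and set $X_t=\dagger$ with probability $1-\gamma$.

Let $e_t=V^*-V_t$. A wait has $e_{t+1}(x)=e_t(x)-1$. A move has $e_{t+1}(x)\le\gamma p_{t,x}e_t+B_t(x)$. Hence
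$$\rho e_L\le\mathbb E\Big[\sum_{\rm moves}B_t(X_{t+1})+e_0(X_0)-\#\text{waits}\Big].$$

The last two terms have a positive sum only if the trajectory survives more than $L-H$ moves. This is impossible over a finite horizon. Under discounting it has probability at most $\gamma^{L-H}\le1/(HN)$. By Lemma 5,
$$V^*(\rho)-V^{\hat\pi}(\rho)\le\mathbb E\sum_{\rm moves}B_t(X_{t+1})+1/N. \tag{10}$$

Let $\nu_x$ be the expected number of moves from $x$. Deleting the waits leaves an initial segment of a trajectory of $\pi^*$ against a history-dependent adversary. Maximizing the expected visits to $x$ is an MDP with compact action sets, so a single kernel in $\mathcal P$ attains the maximum.

Assumption 1 therefore gives $\nu_x/\mu_x\le C^*\max\{H,S\nu_x\}$ under discounting. Over a finite horizon it gives $\nu_x/\mu_x\le C^*\max\{1,S\nu_x\}$. In both cases,
$$\sum_x\nu_x\le H,\qquad\sum_x\nu_x/\mu_x\le2SHC^*. \tag{11}$$
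States with $\nu_x=0$ are omitted from all sums.

**Step 3: total variance of the increments.** Fix $j<J$. Put $Y_t=V_{t_j}(X_t)$, $Y'_t=V_{t_{j+1}}(X_t)$ and $Z_t=Y_t-Y'_t\in[0,\Delta_j]$. Let $\mathbb E_t$ denote expectation given $X_{t+1}$. Set $d_t=1+\theta D+\bar B_x$ for a move from $x$, and $d_t=0$ otherwise.

For every iterate $V$, we have $p_{t,x}V\le\sigma_x(V)+\theta D$. Also, $t_j$ is nondecreasing in $t$. With (9), these facts give
$$\mathbb E_tY_t\le Y_{t+1}+d_t,\qquad\mathbb E_tY'_t\le Y'_{t+1}+d_t .$$
Thus $\mathbb E_t(Z_{t+1}-Z_t)\le\mathbb E_t(Y_{t+1}-Y_t)+d_t$, and the right side is nonnegative. Sum the identity
$$(Z_t-Z_{t+1})^2=Z_t^2-Z_{t+1}^2+2Z_{t+1}(Z_{t+1}-Z_t)$$
and use $Z_0=0$ to obtain
$$\mathbb E\sum_t(Z_t-Z_{t+1})^2\le2\Delta_j\Big(H+\mathbb E\sum_td_t\Big).$$

On a move from $x$,
$$v_{t,j}(x)\le\mathrm{Var}_{p_{t,x}}(g_{t,j})+\theta\,\mathrm{sp}(g_{t,j})^2\le\mathbb E_t(Z_t-Z_{t+1})^2+(1-\gamma)\Delta_j^2+2\theta D\Delta_j .$$
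Using (11), $(1-\gamma)H\le1$ and $\Delta_j\lesssim H$, we conclude that
$$\mathbb E\sum_{\rm moves}v_{t,j}(X_{t+1})\lesssim2^jM,\qquad M:=H(1+\theta D)+\sum_x\nu_x\bar B_x. \tag{12}$$

**Step 4: summation.** Let
$$\Lambda=\sum_x\frac{\nu_x}{m\mu_x}\lesssim\frac{SC^*H^2}N,\qquad\Xi=t_{\rm mix}\Lambda+\sum_x\nu_xa_x .$$
By (8), $M\lesssim H(1+\theta D)+H\sqrt\Lambda+\Xi$. By (2), (10), (12) and Cauchy–Schwarz,
$$V^*(\rho)-V^{\hat\pi}(\rho)\lesssim\frac1N+\Xi+\sqrt{\Lambda M}\lesssim\frac1N+\Xi+\sqrt{\Lambda H(1+\theta D)}+\sqrt H\Lambda .$$
The last step uses $\sqrt\Lambda\le1+\Lambda$ and $\sqrt{\Lambda\Xi}\le\Lambda+\Xi$.

Finally, (11) gives $\sum_x\nu_x/\sqrt{\mu_x}\le H\sqrt{2SC^*}$. Inserting the slacks of Lemma 1 proves (a)–(c). The second claim of (a) is trivial when $\theta=1$. ∎

## B Analysis of the Lower Bound

### B.1 Notation and construction

Notation in this appendix is local. Let $k=S/4$ and $t=\theta/(4S)$. Split $\mathcal S$ into sets $B$ and $G$ of size $2k$, and let $\rho$ be uniform.

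- On $G$, action 1 has reward 1 and a successor uniform on $G$.
- On $B$, actions 1 and 2 have reward 0 and radius $R_0$. Each has a row equal to some $g\in[0,1/S]^G$ on $G$, with the remaining mass uniform on $B$.
- Every other action, including action 0, is a reset. It has reward 0 and a successor uniform on $B$.

Rows of the first and third kinds have radius 0. If $\theta\le1/H$, they may instead have radius $R_0$. In either case, let $\lambda\le1/H$ be the largest mass the adversary can move to $B$ from a row of the first kind.

Action 1 is optimal on $G$. Indeed, value iteration from zero keeps $V$ constant and maximal on $G$, since this action is worth at least $1+\gamma(\max V-\lambda H)\ge\gamma\max V$.

For $q\in\mathbb R_+^G$, let $\mathsf n(q)=\|(q,\ \|q\|_1\mathbf 1_B/|B|)\|_\alpha$. Given a reference vector $g^0$ with $\max g^0\ge t$, set
$$R_0=\mathsf n(g^0\wedge t)\le tS^{1/\alpha}\le R .$$

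Let $F(g)$ be the smallest probability of $G$ in the ball around the row defined by $g$. An optimal adversary can be taken to remove mass from $G$ only and to spread it uniformly over $B$. Thus
$$F(g)=\|g\|_1-\max\{\|q\|_1:\ 0\le q\le g,\ \mathsf n(q)\le R_0\}.$$

### B.2 Lemmas for Theorem 3

For $t>0$, define $\psi(y)=\int_{y\wedge1}^1(1-x^{\alpha-1})\,dx$ and $\Psi(g)=\sum_i\psi(g_i/t)$. For $\alpha=\infty$ this means $\psi(y)=(1-y)_+$.

**Lemma 9.** The function $F$ is invariant under permutations, and $F(g^0)=\|(g^0-t)_+\|_1$. If $g$ and $g'$ have the same mass as $g^0$, then $|F(g)-F(g')|\le\|g-g'\|_1$. If also $\Psi(g)\ge\Psi(g^0)$, then
$$F(g)\ge F(g^0)+\tfrac t2\big(\Psi(g)-\Psi(g^0)\big).$$

*Proof.* If $q$ is feasible for $g$, then $q\wedge g'$ is feasible for $g'$. This gives the Lipschitz bound. For $\alpha=\infty$, we have $R_0=t$, and the removed mass is $t(|G|-\Psi(g))$. The other claims follow in that case.

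For $\alpha<\infty$, rescale so that $t=1$. If $0\le q_i\le g_i$, then
$$q_i^\alpha/\alpha-q_i+1-1/\alpha\ge\psi(g_i),$$
with equality at $q_i=g_i\wedge1$. Let $f(x)=x+|B|^{1-\alpha}x^\alpha/\alpha$. Summing over $i$, every $q$ feasible for $g$ satisfies
$$f(\|q\|_1)+\Psi(g)\le f(\|g^0\wedge1\|_1)+\Psi(g^0).$$
The function $f$ is increasing, with $f'\le2$ on $[0,|B|]$. Both remaining claims follow. ∎

**Lemma 10.** There are absolute constants $c_1,c_2>0$ with the following property. Let $p\le1/H$ and $0<\tau\le c_1/H$. Let $\Pi^\pm$ be priors on $g$, each with constant total mass. Suppose that:

1. Under $\Pi^+$, $F(g)\in[p,p+\tau/8]$, and under $\Pi^-$, $F(g)\le p-\tau$. Each statement fails with probability at most $1/(100SH)$.
2. The two mixture laws of $\lfloor n_0\rfloor$ successors are within total variation distance $1/8$.

If $N\le SCn_0/16$, then on some instance with $C^*\le C$, any given algorithm has gap at least $c_2\tau H^2$ with probability greater than $1/20$.

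*Proof.* At each state of $B$, and each step over a finite horizon, independently choose a good action uniformly from $\{1,2\}$. Draw its row from $\Pi^+$ and the other row from $\Pi^-$.

*Step 1: coverage.* On $B$, the behavior policy plays actions 1 and 2 with probability $1/C$ each, and action 0 otherwise. On $G$, it plays action 0 with probability $(\|g^+\|_1+\|g^-\|_1)/C\le1/4$, and action 1 otherwise. In an episode, $B$ then has probability $1/2$ at every step, spread uniformly. In the discounted case, draw the state of each record uniformly.

In both settings, the relevant pairs have $\mu_z\ge1/(SC)$, so $C^*\le C$. If $R_0\le1/S$, all feasible transition probabilities are at most $3/S$. The unclipped coefficient is then at most $3C$.

*Step 2: testing.* Fix one decision state and step. Its two actions are observed $2N/(SC)\le n_0/8$ times in expectation. So they are observed more than $\lfloor n_0\rfloor$ times with probability at most $1/8$. Outside this event, the dataset can be simulated from the other rows and $\lfloor n_0\rfloor$ successors of each action.

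The two hypotheses for these successors are within total variation distance $1/4$. The learned policy therefore misses the good action with probability at least $3/8-1/8=1/4$. Let $e_h$ be its probability of missing at time $h\ge0$, averaged over $B$. Then $\mathbb Ee_h\ge1/4$.

*Step 3: the value gap.* With probability at least $0.99$, all rows satisfy condition 1. On that event, set $b_0=b_0^*=1/2$ and
$$b^*_{h+1}=\lambda+(1-\lambda-p)b_h^*,\qquad b_{h+1}=\lambda+\big(1-\lambda-p+\tau(e_h-\tfrac18)\big)b_h .$$

The good policy is in $B$ at time $h$ with probability at most $b_h^*$, under every kernel. Against $\hat\pi$, use worst-case rows that are uniform on $B$, and nominal rows for resets. The probability of $B$ is then at least $b_h$. Hence the gap is at least $\sum_h\gamma^h(b_h-b_h^*)$, with $h<H$ over a finite horizon.

The recursions give $|b_h-b_h^*|\le h\tau$. Put $w_i=\sum_{h>i}\gamma^h(1-\lambda-p)^{h-i-1}\le H\gamma^i$. Then
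$$\sum_h\gamma^h(b_h-b_h^*)=\tau\sum_iw_ib_i(e_i-\tfrac18)\ge\tau W(\bar e-\tfrac18)-\tau^2H^3,$$
where $W=\sum_iw_ib_i^*$ and $\bar e=\sum_iw_ib_i^*e_i/W$.

Since $b_i^*\ge(1-2/H)^i/2$, we have $W=\Omega(H^2)$. Since $\mathbb E\bar e\ge1/4$ and $\bar e\le1$, we have $\bar e\ge3/16$ with probability at least $1/16$. As $1/16-1/100>1/20$, the lemma follows for small $c_1$. ∎

### B.3 Proof of Theorem 3

Throughout, take $\tau=2\epsilon/(c_2H^2)$. For small $c$, we have $\tau\le\min\{c_1,1/2\}/H$.

**Part (i).** Let $p=1/(2H)$. Use point priors at the constant vectors
$$g^+=t+p/|G|,\qquad g^-=t+(p-\tau)/|G| .$$
Either reference vector gives the same $R_0$. By Lemma 9, $F(g^+)=p$ and $F(g^-)=p-\tau$; this is immediate if $t=0$.

The rows differ only in the probability of $G$, which is $\theta/8+p$ or $\theta/8+p-\tau$. Their KL divergence is $O(\tau^2/(\theta+1/H))$. By Pinsker's inequality, Lemma 10 applies with $n_0=\Omega((\theta+1/H)/\tau^2)$, which proves (i). For $\alpha=\infty$, all entries of these rows are at least $R_0=t$, so the instance is interior when the other radii are zero.

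**Part (ii).** Let $d=\lceil2\log_2S\rceil+3$. For $\zeta>0$, write $\omega=\min\{1,(\alpha-1)\zeta\}$ and $E=2^{-16}\zeta\omega d^{-12}$. Choose $\zeta$ so that $\tau=ktE/2$. Explicitly,
$$\zeta\omega=x_0:=\frac{2^{22}d^{12}\epsilon}{c_2\theta H^2},\qquad\zeta=\max\Big\{x_0,\ \sqrt{x_0/(\alpha-1)}\Big\}.$$
The hypothesis on $\epsilon$ gives $\zeta\le1/2$ and $\theta\zeta\le1/H$. Set
$$n_0=\frac1{3t\zeta^2}=\tilde\Omega\Big(S\min\Big\{\frac{(\alpha-1)H^2}\epsilon,\ \frac{\theta H^4}{\epsilon^2}\Big\}\Big).$$

Split $G$ into $k$ pairs. For $y\in[-1,1]^k$, let $g(y)$ give the $i$th pair the masses $t(1-\zeta y_i)$ and $t(1+\zeta+\zeta y_i)$. The total mass does not depend on $y$, and
$$\Psi(g(y))=\sum_i\phi(y_i),\qquad\phi(s)=\int_0^{\zeta s_+}\big(1-(1-x)^{\alpha-1}\big)dx .$$
On $(0,\zeta]$ the integrand lies between $\omega x/(2\zeta)$ and $\min\{1,2\omega\}$. Hence $\phi$ is $\zeta$-Lipschitz and $0\le\phi\le2\zeta\omega$. Also, $\phi(h)\ge\zeta\omega h^2/4$ for $h\in[0,1]$.

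*Step 1: priors with matching moments.* Let $E_d$ be the best uniform error in approximating $\phi$ on $[-1,1]$ by a polynomial of degree at most $d$. The best polynomial has norm at most $4\zeta\omega$. By Markov's polynomial inequality, its third derivative is at most $4d^6\zeta\omega$ in absolute value. The third difference at $-2h,-h,0,h$ therefore gives
$$\zeta\omega h^2/4\le\phi(h)\le8E_d+4d^6\zeta\omega h^3 .$$
Taking $h=1/(32d^6)$ yields $E_d\ge E$.

By moment duality (Lepski et al., 1999; Wu & Yang, 2016), there are probability measures $\nu^\pm$ on $[-1,1]$ with equal moments through degree $d$ and $\nu^+\phi-\nu^-\phi=2E_d$. Let $\Pi^\pm$ be the law of $g(y)$ when the $y_i$ are i.i.d. from $\nu^\pm$.

*Step 2: the mixtures are close.* Take $n\le n_0$ successors. Condition on which of them fall in each pair and in $B$. This information is independent of $y$, and the pairs are conditionally independent.

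Within pair $i$, one observation has likelihood ratio $1+y_i\xi$ relative to $y_i=0$, where $\mathbb E\xi=0$ and $|\xi|\le\zeta$. Suppose the pair has $n_i$ observations. By orthogonality and moment matching, its two mixture likelihood ratios have squared $L^2$ distance at most
$$4\sum_{j>d}\binom{n_i}j\zeta^{2j}.$$

Since $\mathbb E\binom{n_i}j\le(3nt)^j/j!$, the expectation of this bound is at most $4\sum_{j>d}1/j!\le S^{-2}$. Each pair thus contributes at most $1/(2S)$ to the total variation distance. The total is at most $1/8$, which is condition 2 of Lemma 10.

*Step 3: the values are separated.* Let $\eta=\sqrt{\log(200SH)/k}$. If $\zeta\eta>E/128$, then $S\omega^2\le\mathrm{polylog}(SH)$. In that case
$$n_0=\frac{4S\omega^2}{3\theta x_0^2}\le\mathrm{polylog}(SH)\,\frac{\theta H^4}{\epsilon^2},$$
and (ii) follows from (i). So assume $\zeta\eta\le E/128$.

Call $y$ *typical* for a prior if its empirical distribution function is uniformly within $\eta$ of that prior's. By the Dvoretzky–Kiefer–Wolfowitz inequality, typicality fails with probability at most $2e^{-2k\eta^2}\le1/(100SH)$.

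After sorting, two vectors typical for the same prior are within $4k\eta$ in $\ell_1$. By Lemma 9, their values of $F$ differ by at most $8kt\zeta\eta\le\tau/8$. For a typical vector, $k^{-1}\sum_i\phi(y_i)$ is also within $2\zeta\eta$ of its prior mean.

Fix $y^0$ typical for $\nu^-$ and use $g^0=g(y^0)$ to define $R_0$. Let $p$ be the infimum of $F(g(y))$ over vectors typical for $\nu^+$. Lemma 9 gives
$$p\ge F(g^0)+kt(E-2\zeta\eta).$$
Every vector typical for $\nu^-$ therefore has
$$F(g(y))\le F(g^0)+8kt\zeta\eta\le p-kt(E-10\zeta\eta)\le p-\tau .$$

Finally, $p\le F(g^0)+4kt\zeta\le7kt\zeta\le1/H$. Condition 1 of Lemma 10 holds, so $N^*(\epsilon)>SCn_0/16$. This proves (ii). ∎
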